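\documentclass[11pt]{article}
\usepackage[hmargin=0.9in,vmargin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\dxi}{\Delta\xi}
\newcommand{\bu}{\bm u}
\newcommand{\bd}{\bm d}
\newcommand{\be}{\bm e}
\newcommand{\bc}{\bm c}
\newcommand{\bg}{\bm g}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bR}{\bm R}
\newcommand{\mf}{\bm f}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\spr}{spr}
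\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\minmod}{minmod}

\title{Numerical Stabilization of Random Rich Hyperbolic Systems\\ with Small Data and No Gradient Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the upwind discretization of one-dimensional diagonal, strictly hyperbolic systems with nonzero speeds and random initial data. The boundary feedback may be random and nonlinear, provided its Lipschitz constants form a matrix of spectral radius less than one. Chu, Herty, and Kurganov proved an exponential $L^2$-estimate for this scheme on a finite time interval, assuming bounds on the discrete derivatives of the data and of the solution at the boundary. We remove the derivative bounds and the time horizon for rich systems, which include all diagonal $2\times2$ systems and all systems of conservation laws written in Riemann invariants. For CFL numbers below one and sufficiently fine meshes, all data of small amplitude, however oscillatory, decay in mean square with mesh-independent constants, at any rate below an explicit number $\nu_*$. Examples show that $\nu_*$ cannot be increased and that neither richness nor the strict CFL condition can be dropped. We extend the estimate to a second-order minmod-type Runge--Kutta scheme with a small CFL number and, for small Lipschitz data, to the upwind scheme for nondiagonal systems.
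\end{abstract}

\section{Introduction}
Boundary stabilization of one-dimensional (1-D) hyperbolic systems is well understood for small classical solutions. Dissipative boundary conditions give exponential decay in $C^1$, $H^2$, and $W^{2,q}$; see \cite{Li,CB15,CBA08,CN,BC}. Less is known without control of the derivatives. Entropy solutions with small total variation of $2\times2$ systems with positive speeds were stabilized in \cite{CEGGP}. Recently, Bastin, Coron, and Hayat \cite{BCH} treated bounded entropy solutions of scalar laws that are coupled only through the boundary.

For numerical schemes, one wants decay estimates whose constants do not depend on the mesh. Banda and Herty \cite{BH} introduced discrete Lyapunov functions for this purpose. Later work covers first-order conservative schemes \cite{Herty}, linear balance laws \cite{GH,BW}, and slope limiter schemes for scalar laws \cite{Dus}. Stability regions of nonlinear and second-order discretizations were explored computationally in \cite{BCHL}.

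The result closest to ours is due to Chu, Herty, and Kurganov \cite[Theorem 3.4]{CHK}, who extended \cite{BH} to random data. They consider diagonal systems with positive speeds $\Lambda_i(\bu)$ and diagonal feedback gains $\kappa_i$, and prove mean-square decay of the upwind solution on an interval $[0,T]$. The data and their difference quotients must be bounded by a number that is exponentially small in $T$. The difference quotient of the unknown solution at the boundary is assumed to be bounded at every time step. The rate is at most one half of $\min_i\Lambda_i(\bm0)\ln\kappa_i^{-2}$. The derivative bounds are needed because a quadratic Lyapunov function produces the term $(\Lambda_i(\bu))_x\,(u^{(i)})^2$.

Our aim is to remove these restrictions. We allow speeds of both signs and coupled, nonlinear, random feedback whose matrix of Lipschitz constants has spectral radius less than one. Our main result, Theorem \ref{main}, concerns rich systems, a class that contains every strictly hyperbolic system of conservation laws written in Riemann invariants. For CFL numbers below one and fine meshes, it gives mean-square decay for all times under a single assumption on the data: their amplitude is small. No bound on difference quotients or on the total variation is needed. Every rate below an explicit $\nu_*$ is attained, and in the setting of \cite[Theorem 3.4]{CHK} one has $\nu_*=\min_i\Lambda_i(\bm0)\ln\kappa_i^{-2}$. Unlike the threshold in \cite{CHK}, our smallness thresholds are not explicit.

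We also prove two extensions. Theorem \ref{second} gives the same conclusion for a fully discrete second-order scheme with a sufficiently small CFL number. For the linearized Saint-Venant system this is, apart from a simpler boundary closure, the central-upwind scheme whose analysis is left open in \cite{CHK}. When the speeds are coupled, we multiply the minmod slopes by a common factor. Theorem \ref{lip} covers the upwind scheme for all strictly hyperbolic systems with nonzero speeds, diagonal or not, with CFL numbers up to one, when the data are small in the discrete Lipschitz norm.

The main idea is to replace each square $(u^{(i)})^2$ by an exact entropy that agrees with it to second order. The harmful term then disappears, and the numerical viscosity absorbs the errors caused by the failure of the discrete chain rule. The ingredients have a long history. Entropies serve as Lyapunov functions in \cite{CAB99} and, with exponential weights, for scalar laws in \cite{BCH}. The weights are those of \cite{CBA08,CB15}, and the splitting of a scheme into a central and a viscous part follows Tadmor \cite{Tadmor}. Our cubic estimate for the minmod slopes is an analogue of a known inequality for the second-order ENO reconstruction \cite{Fjordholm}.

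In \S\ref{sec2} we describe the systems and their entropies. The main theorem is proved in \S\ref{sec3} and extended in \S\ref{sec4}. The examples in \S\ref{sec5} test its sharpness, and \S\ref{sec6} lists the remaining questions.

\section{The Studied Hyperbolic Systems}\label{sec2}
Let $\xi$ be a random variable with density $\rho$, and let $\bu=(u^{(1)},\dots,u^{(p)})^\top$ solve
\begin{equation}\label{pde}
\bu_t+F(\bu)\bu_x=\bm0,\quad x\in[0,1],\ t>0,\qquad \bu(0,x,\xi)=\bm\psi(x,\xi).
\end{equation}
The matrix $F$ is $C^\infty$ on an open convex set $\cU\ni\bm0$, where its eigenvalues satisfy
$$
\Lambda_p<\dots<\Lambda_{m+1}<0<\Lambda_m<\dots<\Lambda_1
$$
for some $0\le m\le p$. We write $\lambda_i=\Lambda_i(\bm0)$, $s_i=\operatorname{sgn}\lambda_i$, $S=\diag(s_i)$, and choose coordinates in which $F(\bm0)=\diag(\lambda_i)$. The first $m$ components of $\bu$ form $\bu^+$, and the others form $\bu^-$. The Euclidean norm is denoted by $|\cdot|$.

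The boundary condition is
\begin{equation}\label{bc}
\begin{pmatrix}\bu^+(t,0,\xi)\\ \bu^-(t,1,\xi)\end{pmatrix}
=G\left(\begin{pmatrix}\bu^+(t,1,\xi)\\ \bu^-(t,0,\xi)\end{pmatrix},\xi\right).
\end{equation}
In \S\S\ref{sec2}--\ref{sec4} we assume that there is a matrix $\cK$ with nonnegative entries such that, for all $\xi$ and all $\by,\tilde\by\in\cU$,
\begin{equation}\label{G}
G(\bm0,\xi)=\bm0,\qquad
\big|G^{(i)}(\by,\xi)-G^{(i)}(\tilde\by,\xi)\big|\le\sum_{\ell=1}^p\cK_{i\ell}\big|y^{(\ell)}-\tilde y^{(\ell)}\big|,\qquad \spr\cK<1,
\end{equation}
where $\spr$ is the spectral radius. For a linear feedback with matrix $(\kappa_{i\ell})$, one takes $\cK_{i\ell}=|\kappa_{i\ell}|$. The critical decay rate is
\begin{equation}\label{nustar}
\nu_*:=\sup\{\nu\ge0:\ \spr(\cK E_\nu)<1\}\in(0,\infty],\qquad E_\nu:=\diag\big(e^{\nu/(2|\lambda_i|)}\big).
\end{equation}
Note that $\spr(\cK E_\nu)$ is continuous and nondecreasing in $\nu$. For diagonal gains $\kappa_i$, the condition \eqref{G} means $|\kappa_i|<1$, and $\nu_*=\min_i|\lambda_i|\ln\kappa_i^{-2}$.

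The system is called \emph{rich}, or semi-Hamiltonian, if $F=\diag(\Lambda_i)$ and
\begin{equation}\label{rich}
\partial_{\ell'}\frac{\partial_\ell\Lambda_i}{\Lambda_\ell-\Lambda_i}=\partial_{\ell}\frac{\partial_{\ell'}\Lambda_i}{\Lambda_{\ell'}-\Lambda_i}\qquad\text{for all pairwise distinct }i,\ell,\ell',
\end{equation}
where $\partial_\ell=\partial/\partial u^{(\ell)}$. The condition \eqref{rich} is void for $p\le2$. We use two classical facts; see \cite{Tsarev}, \cite[Chapter 12]{Serre}, and \cite[\S3.1]{JK}.
\begin{itemize}
\item If a strictly hyperbolic system of conservation laws has a coordinate system of Riemann invariants, then it is rich when written in these coordinates.
\item Given a rich system and smooth functions on the $p$ coordinate axes that agree at $\bm0$, there are smooth functions $\eta,q$ near $\bm0$ such that $\partial_\ell q=\Lambda_\ell\partial_\ell\eta$ for all $\ell$, and $\eta$ takes the given values on the axes.
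\end{itemize}

\begin{prop}\label{entropies}
If the system is rich, then there are smooth functions $\eta_i,q_i$, $i=1,\dots,p$, near $\bm0$ with
\begin{equation}\label{eta}
\nabla q_i=F\nabla\eta_i,\qquad \eta_i(\bu)=\big(u^{(i)}\big)^2+O(|\bu|^3),\qquad q_i(\bu)=\lambda_i\big(u^{(i)}\big)^2+O(|\bu|^3).
\end{equation}
\end{prop}
\begin{proof}
Prescribe $\eta_i=(u^{(i)})^2$ on the axes and normalize $q_i(\bm0)=0$. Then $\nabla\eta_i(\bm0)=\nabla q_i(\bm0)=\bm0$, and the pure second derivatives at $\bm0$ are as claimed. For $\ell\ne\ell'$,
$\partial_\ell\partial_{\ell'}q_i(\bm0)=\lambda_\ell\partial_\ell\partial_{\ell'}\eta_i(\bm0)=\lambda_{\ell'}\partial_\ell\partial_{\ell'}\eta_i(\bm0)$.
Since $\lambda_\ell\ne\lambda_{\ell'}$, the mixed derivatives vanish.
\end{proof}

\section{The Upwind Discretization}\label{sec3}
In this section $F$ is diagonal. Let $\dx=1/M$, $x_j=j\dx$, $t^n=n\dt$, and $r=\dt/\dx$. Let $\xi_1,\dots,\xi_K$ be nodes with spacing $\dxi$, and set $\bu^0_{j,k}=\bm\psi(x_j,\xi_k)$, $j=1,\dots,M$. The schemes do not couple different nodes $\xi_k$, so we drop the index $k$ except when averaging.

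For a grid function $\bu=(\bu_1,\dots,\bu_M)$, put $\|\bu\|^2=\dx\sum_{j=1}^M|\bu_j|^2$. Given a vector $\bg\in\mathbb R^p$ of incoming values, we define the outgoing vector and the ghost values by
\begin{equation}\label{ghost}
\by=\begin{pmatrix}\bu_M^+\\ \bu_1^-\end{pmatrix},\qquad
\bu_0=\begin{pmatrix}\bg^+\\ \bu_1^-\end{pmatrix},\qquad
\bu_{M+1}=\begin{pmatrix}\bu_M^+\\ \bg^-\end{pmatrix}.
\end{equation}
Thus $|\bu_0|^2+|\bu_{M+1}|^2=|\bg|^2+|\by|^2$. In all schemes, \eqref{bc} is imposed by taking $\bg=G(\by,\xi_k)$. The upwind scheme is
\begin{equation}\label{upwind}
u_j^{(i),n+1}=\big(1-D_j^{(i),n}\big)u_j^{(i),n}+D_j^{(i),n}u_{j-s_i}^{(i),n},\qquad D_j^{(i),n}=r\big|\Lambda_i\big(\tilde\bu_j^{i,n}\big)\big|,\qquad j=1,\dots,M,
\end{equation}
where $\tilde\bu_j^{i,n}$ is any point of the segment joining $\bu_j^n$ and $\bu^n_{j-s_i}$. The choice in \cite{CHK} is $\bu_j^n$ for $i\le m$ and $\bu^n_{j+1}$ for $i>m$. If each $\Lambda_i$ depends only on $u^{(i)}$, then \eqref{upwind} also includes the conservative upwind scheme, by the mean value theorem.

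We fix $0<\nu<\bar\nu<\nu_*$. The positive constants $C,c$, and those implied by $O(\cdot)$, may depend on $F$, $\cU$, $\cK$, $\nu$, $\bar\nu$, and the stated bound on the CFL number. They never depend on the grids, on $n$, or on the data. We first choose weights adapted to the feedback.

\begin{prop}\label{weights}
There are $v_i>0$, $P_i>0$, and $\beta\in(0,1)$ such that $\cK\bm v\le\beta\bm v$ componentwise and, whenever $\by\in\cU$ and $\bg=G(\by,\xi)$,
\begin{equation}\label{B}
\cB:=\sum_{i=1}^pP_i\Big[\big(g^{(i)}\big)^2-e^{-\bar\nu/|\lambda_i|}\big(y^{(i)}\big)^2\Big]\le-c\big(|\bg|^2+|\by|^2\big).
\end{equation}
\end{prop}
\begin{proof}
Choose a matrix $A\ge\cK E_{\bar\nu}$ with positive entries and $\beta:=\spr A<1$. By Perron's theorem, there are positive vectors with $A\bm v=\beta\bm v$ and $A^\top\bm v'=\beta\bm v'$. Since $\cK\le A$, we have $\cK\bm v\le\beta\bm v$. Put $P_i=v_i'/v_i$ and $Y_\ell=e^{-\bar\nu/(2|\lambda_\ell|)}|y^{(\ell)}|$. By \eqref{G} and the Cauchy--Schwarz inequality,
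$$
\big(g^{(i)}\big)^2\le\Big(\sum_\ell A_{i\ell}Y_\ell\Big)^2\le\beta v_i\sum_\ell A_{i\ell}\frac{Y_\ell^2}{v_\ell}.
$$
Hence $\sum_iP_i(g^{(i)})^2\le\beta^2\sum_\ell P_\ell Y_\ell^2$. Together with $|\bg|\le C|\by|$, this gives \eqref{B}.
\end{proof}

Let $\mu=-\frac12\ln\beta$. Let $J_i(j)=j$ for $i\le m$ and $J_i(j)=M+1-j$ for $i>m$. We use the weighted maximum norm and the boxes
$$
\cN(\bu)=\max_{1\le i\le p}\ \max_{1\le j\le M}\frac{|u_j^{(i)}|}{v_i}\,e^{-\mu J_i(j)\dx},\qquad
\Omega_a=\big\{\bu\in\mathbb R^p:\ |u^{(i)}|\le ae^\mu v_i\ \ \forall i\big\}.
$$

\begin{prop}\label{max}
Assume that $\Omega_a\subset\cU$, that $0<\lambda_-\le|\Lambda_i|\le\lambda_+$ on $\Omega_a$ for all $i$, and that $r\lambda_+\le1$. If $\cN(\bu^0)\le a$, then all values of the solution of \eqref{upwind}, including the ghost values, stay in $\Omega_a$, and
\begin{equation}\label{maxdecay}
\cN(\bu^{n+1})\le(1-\gamma\dt)\,\cN(\bu^n),\qquad\gamma:=\lambda_-(1-e^{-\mu}).
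\end{equation}
\end{prop}
\begin{proof}
Suppose that $N:=\cN(\bu^n)\le a$. Then $|y^{(\ell)}|\le Ne^\mu v_\ell$, so that
\begin{equation}\label{inflow}
|g^{(i)}|\le Ne^\mu(\cK\bm v)_i\le\sqrt\beta\,Nv_i .
\end{equation}
Therefore the bound $|u_j^{(i),n}|\le Nv_ie^{\mu J_i(j)\dx}$ also holds at the incoming ghost node, where $J_i(j)=0$. All states lie in $\Omega_a$, so $r\lambda_-\le D_j^{(i),n}\le1$, and \eqref{upwind} gives
$$
\big|u_j^{(i),n+1}\big|\le Nv_ie^{\mu J_i(j)\dx}\Big[1-D_j^{(i),n}\big(1-e^{-\mu\dx}\big)\Big].
$$
By concavity, $1-e^{-\mu\dx}\ge\dx(1-e^{-\mu})$. The claim follows by induction.
\end{proof}

We next construct the Lyapunov function for a rich system. Let
$$
w_i(x)=\frac{P_i}{|\lambda_i|}\,e^{-\bar\nu x/|\lambda_i|}\quad(i\le m),\qquad
w_i(x)=\frac{P_i}{|\lambda_i|}\,e^{-\bar\nu(1-x)/|\lambda_i|}\quad(i>m),
$$
so that $\lambda_iw_i'=-\bar\nu w_i$. With the entropies of Proposition \ref{entropies}, set
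$$
H(x,\bu)=\sum_{i=1}^pw_i(x)\eta_i(\bu),\qquad Q(x,\bu)=\sum_{i=1}^pw_i(x)q_i(\bu),
$$
and define
\begin{equation}\label{lyap}
\cE(\bu)=\dx\sum_{j=1}^MH(x_j,\bu_j),\qquad \cL^n=\dxi\sum_{k=1}^K\cE(\bu^n_{\cdot,k})\,\rho(\xi_k).
\end{equation}
By \eqref{eta}, $c\|\bu\|^2\le\cE(\bu)\le C\|\bu\|^2$ for grid functions of small amplitude. Moreover, with $\nabla=\nabla_{\bu}$,
\begin{equation}\label{HQ}
\begin{aligned}
\nabla Q&=F\nabla H,&\qquad Q_x&=-\bar\nu H+O(|\bu|^3),\\
\nabla^2H&=2\diag(w_i)+O(|\bu|),&\qquad\nabla^2Q&=2\diag(\lambda_iw_i)+O(|\bu|).
\end{aligned}
\end{equation}

The next estimate serves both the first- and the second-order scheme. For $j=0,\dots,M$, let $\bd_j=\bu_{j+1}-\bu_j$, and let $\be_j$ be vectors such that
\begin{equation}\label{sign}
e_j^{(i)}\text{ lies between $0$ and }d_j^{(i)},\qquad\be_0=\bd_0,\qquad\be_M=\bd_M.
\end{equation}
They determine values $\mf_j$ at the interfaces $x_{j+1/2}$ and increments $\bR_j$:
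\begin{equation}\label{R}
\mf_j=\tfrac12(\bu_j+\bu_{j+1})-\tfrac12S\be_j\quad(0\le j\le M),\qquad
\bR_j=-F(\bu_j)(\mf_j-\mf_{j-1})\quad(1\le j\le M).
\end{equation}
First-order upwinding corresponds to $\be_j=\bd_j$. We put
$$
\cD=\sum_{j=0}^M\bd_j\cdot\be_j,\qquad
\cD_w=\sum_{j=0}^M\sum_{i=1}^p|\lambda_i|w_i(x_j)\,d_j^{(i)}e_j^{(i)},\qquad
\cZ=\|\bu\|^2+|\bg|^2+|\by|^2+\cD.
$$
By \eqref{sign}, $\cD_w\ge c\cD$ and $\cD\ge\sum_j|\be_j|^2$.

\begin{prop}\label{space}
Let the system be rich. Let $\bu$ and $\bg$ be arbitrary, except that $|\bu_j|\le\delta$ for $j=0,\dots,M+1$, with $\delta$ small. Assume \eqref{sign} and, with an absolute constant $C_0$,
\begin{equation}\label{struct}
\sum_{j=0}^M|\bd_j||\be_j|\le C_0\cD,\qquad
\sum_{j=0}^M|\bd_j|^3\le C_0\delta\cD,\qquad
\sum_{j=0}^M|\bd_j|^2\le C_0\Big(\cD\sum_{j=0}^{M+1}|\bu_j|^2\Big)^{1/2}.
\end{equation}
Then, with $\epsilon:=\delta+\dx^{1/4}$ and $\cB$ defined in \eqref{B},
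\begin{equation}\label{spaceest}
\sum_{j=1}^M\nabla H(x_j,\bu_j)\cdot\bR_j\le-\bar\nu\cE(\bu)+\cB-\cD_w+C\epsilon\cZ.
\end{equation}
\end{prop}
\begin{proof}
Let $U_j=|\bu_j|+|\bu_{j+1}|$ and $\bz_j=\nabla Q(x_j,\bu_j)$. From \eqref{ghost} and \eqref{struct},
\begin{equation}\label{small}
\dx\sum_{j=0}^MU_j^2\le C\cZ,\qquad\dx\sum_{j=0}^M|\bd_j|^2\le C\dx^{1/2}\cZ.
\end{equation}
By \eqref{HQ}, the left-hand side of \eqref{spaceest} is $-\sum_{j=1}^M\bz_j\cdot(\mf_j-\mf_{j-1})$. Since $S\bd_0=\bd_0$ and $S\bd_M=-\bd_M$, we have $\mf_0=\bu_0$ and $\mf_M=\bu_{M+1}$. The left-hand side therefore equals
$$
-\sum_{j=0}^M\big[\bz_j\cdot(\mf_j-\bu_j)+\bz_{j+1}\cdot(\bu_{j+1}-\mf_j)\big]=I_1+I_2,
$$
where
$$
I_1=-\frac12\sum_{j=0}^M(\bz_j+\bz_{j+1})\cdot\bd_j,\qquad I_2=-\frac12\sum_{j=0}^M(\bz_{j+1}-\bz_j)\cdot S\be_j.
$$

To evaluate $I_1$, let $\varphi(\theta)=Q(x_j+\theta\dx,\bu_j+\theta\bd_j)$, $0\le\theta\le1$. The function $Q$ and its $x$-derivatives vanish to second order at $\bu=\bm0$, and $|\bd_j|\le U_j$. Hence
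$$
|\varphi'''|\le C\big(|\bd_j|^3+\dx|\bd_j|^2+\dx^2U_j^2\big).
$$
By \eqref{struct} and \eqref{small}, the sum of these bounds over $j$ is at most $C\epsilon\cZ$. Summing the trapezoidal formulas $\varphi(1)-\varphi(0)=\frac12(\varphi'(0)+\varphi'(1))+O(\max|\varphi'''|)$, we get
$$
I_1=Q(x_0,\bu_0)-Q(x_{M+1},\bu_{M+1})+\frac{\dx}2\sum_{j=0}^M\big[Q_x(x_j,\bu_j)+Q_x(x_{j+1},\bu_{j+1})\big]+O(\epsilon\cZ).
$$
By \eqref{eta}, \eqref{ghost}, and the definition of $w_i$, the first two terms add up to $\cB+O\big((\delta+\dx)(|\bg|^2+|\by|^2)\big)$. By \eqref{HQ}, the third is $-\bar\nu\cE(\bu)+O\big(\delta\|\bu\|^2+\dx(|\bg|^2+|\by|^2)\big)$. Thus $I_1=\cB-\bar\nu\cE(\bu)+O(\epsilon\cZ)$.

For $I_2$, we note that \eqref{HQ} gives
$$
\bz_{j+1}-\bz_j=2\diag\big(\lambda_iw_i(x_j)\big)\bd_j+O\big(\delta|\bd_j|+\dx\,U_j\big).
$$
Consequently,
$$
I_2\le-\cD_w+C\delta\sum_{j=0}^M|\bd_j||\be_j|+C\dx^{1/2}\Big(\dx\sum_{j=0}^MU_j^2\Big)^{1/2}\cD^{1/2}\le-\cD_w+C\epsilon\cZ,
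$$
which proves \eqref{spaceest}.
\end{proof}

\begin{thm}\label{main}
Assume that the system is rich and that \eqref{G} holds. Let $0<\nu<\nu_*$ and $0<\vartheta<1$. There are $\delta_0,h_0,C>0$, depending only on $F$, $\cU$, $\cK$, $\nu$, and $\vartheta$, with the following property. If
\begin{equation}\label{hyp}
\dx\le h_0,\qquad\frac{\dt}{\dx}\max_i|\lambda_i|\le\vartheta,\qquad\max_{j,k}|\bu^0_{j,k}|\le\delta_0,
\end{equation}
then the solution of \eqref{ghost}--\eqref{upwind} is defined for all $n\ge0$, and the Lyapunov function \eqref{lyap} satisfies
\begin{equation}\label{decayL}
\cL^{n+1}\le(1-\nu\dt)\cL^n,\qquad\cL^n\le e^{-\nu t^n}\cL^0 .
\end{equation}
Moreover, for all $n\ge0$,
\begin{equation}\label{decay}
\dx\dxi\sum_{j=1}^M\sum_{k=1}^K|\bu^n_{j,k}|^2\rho(\xi_k)\le Ce^{-\nu t^n}\,\dx\dxi\sum_{j=1}^M\sum_{k=1}^K|\bu^0_{j,k}|^2\rho(\xi_k).
\end{equation}
\end{thm}
\begin{proof}
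Fix $k$. If $\delta_0$ is small, then $\cN(\bu^0)\le a:=C\delta_0$, $\Omega_a\subset\cU$, and $r|\Lambda_i|\le1$ on $\Omega_a$. Proposition \ref{max} gives $|\bu_j^n|\le\delta:=C\delta_0$ for all $n$ and $j=0,\dots,M+1$.

Now fix $n$, write $\bu=\bu^n$, and take $\be_j=\bd_j$. Then $\cD=\sum_j|\bd_j|^2$, and \eqref{struct} holds with $C_0=2$. The scheme reads $\bu_j^{n+1}=\bu_j+r\tilde\bR_j$, where
$$
\tilde R_j^{(i)}=-\Lambda_i\big(\tilde\bu_j^{i,n}\big)d^{(i)}_{j'},\qquad R_j^{(i)}=-\Lambda_i(\bu_j)d^{(i)}_{j'},\qquad
j'=\begin{cases}j-1,&i\le m,\\ j,&i>m.\end{cases}
$$
Put $V_j=|\bd_{j-1}|^2+|\bd_j|^2$. We have
$$
|\tilde\bR_j-\bR_j|\le CV_j,\qquad|\nabla H(x_j,\bu_j)|\le C\delta,\qquad
w_i(x_j)\big(\tilde R_j^{(i)}\big)^2=\lambda_i^2w_i(x_{j'})\big(d_{j'}^{(i)}\big)^2+O(\epsilon V_j).
$$
Taylor's formula and \eqref{HQ} therefore yield
$$
\frac{H(x_j,\bu_j^{n+1})-H(x_j,\bu_j)}r\le\nabla H(x_j,\bu_j)\cdot\bR_j+r\sum_{i=1}^p\lambda_i^2w_i(x_{j'})\big(d^{(i)}_{j'}\big)^2+C\epsilon V_j .
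$$
We sum over $j$. Since $r|\lambda_i|\le\vartheta$, the middle terms on the right add up to at most $\vartheta\cD_w$. Proposition \ref{space} and \eqref{B} give
$$
\begin{aligned}
\frac{\cE(\bu^{n+1})-\cE(\bu)}{\dt}&\le-\nu\cE(\bu)-\big[(\bar\nu-\nu)\cE(\bu)-\cB+(1-\vartheta)\cD_w\big]+C\epsilon\cZ\\
&\le-\nu\cE(\bu)-(c-C\epsilon)\cZ .
\end{aligned}
$$
Choose $\delta_0$ and $h_0$ so small that $C\epsilon\le c$. Then $\cE(\bu^{n+1})\le(1-\nu\dt)\cE(\bu^n)$. Multiplying by $\dxi\,\rho(\xi_k)$ and summing over $k$ gives \eqref{decayL}. The equivalence of $\cE$ and $\|\cdot\|^2$ gives \eqref{decay}.
\end{proof}

\begin{rmk}
Replacing $\eta_i$ by $(u^{(i)})^2$ in \eqref{lyap} gives a quadratic functional of the kind used in \cite{BH,CHK}. It differs from $\cL^n$ by a factor $1+O(\delta_0)$, so it satisfies the second inequality in \eqref{decayL} up to a factor $1+C\delta_0$.
\end{rmk}

\begin{rmk}
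The restriction $\dx\le h_0$ matters only for the rate. If $\dx>h_0$, then Proposition \ref{max} gives $\|\bu^n\|^2\le Ch_0^{-1}e^{-2\gamma t^n}\|\bu^0\|^2$. Hence \eqref{decay} holds on all meshes with the rate $\min\{\nu,2\gamma\}$.
\end{rmk}

\begin{rmk}
Suppose that the last condition in \eqref{hyp} is replaced by the assumptions of Proposition \ref{max}, with $a$ possibly large. By \eqref{maxdecay}, the amplitude drops below $\delta_0$ after a time that is bounded independently of the mesh. Applying the theorem from then on, we obtain $\|\bu^n\|^2\le C_ae^{-\nu t^n}\max_j|\bu_j^0|^2$ for every realization.
\end{rmk}

\section{Extensions of Theorem \ref{main}}\label{sec4}
We first raise the order of the scheme and then enlarge the class of systems.

\subsection{Extension of Theorem \ref{main} to Second-Order Schemes}\label{sec41}
Set $\bd_j=\bm0$ for $j\notin\{0,\dots,M\}$ and $\bc_j=\bd_j-\bd_{j-1}$. We use the undivided slopes
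\begin{equation}\label{slopes}
\bm\sigma_j=(1-\theta_j)\minmod(\bd_{j-1},\bd_j),\qquad j=0,\dots,M+1,
\end{equation}
where $\minmod(a,b)=\frac12(\operatorname{sgn}a+\operatorname{sgn}b)\min\{|a|,|b|\}$ acts componentwise. We consider two cases:
\begin{itemize}
\item[(A)] the system is rich, and $\theta_j=|\bc_j|/(|\bd_{j-1}|+|\bd_j|)\in[0,1]$, with $0/0:=0$;
\item[(B)] $F$ is diagonal, each $\Lambda_i$ depends only on $u^{(i)}$, and $\theta_j=0$.
\end{itemize}
Case (B) uses the ordinary minmod limiter. It includes linear diagonal systems and all conservation laws with a diagonal flux Jacobian. In case (A), the extra factor changes the slope by at most $|\bc_j|$. On smooth data this is $O(\dx^2)$ away from the boundary, so the reconstruction remains second-order accurate there.

The interface values are
\begin{equation}\label{recon}
f_j^{(i)}=u_j^{(i)}+\tfrac12\sigma_j^{(i)}\quad(i\le m),\qquad f_j^{(i)}=u_{j+1}^{(i)}-\tfrac12\sigma_{j+1}^{(i)}\quad(i>m).
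\end{equation}
They have the form \eqref{R}, with $e_j^{(i)}=d_j^{(i)}-\sigma_j^{(i)}$ for $i\le m$ and $e_j^{(i)}=d_j^{(i)}-\sigma_{j+1}^{(i)}$ for $i>m$. The conditions \eqref{sign} hold; at the boundary, this follows from $\bm\sigma_0=\bm\sigma_{M+1}=\bm0$, $\bd_0^-=\bm0$, and $\bd_M^+=\bm0$. With $\bR$ from \eqref{R}, we advance in time by the SSP-RK3 method \cite{SO}:
\begin{equation}\label{RK}
\bu^{[\tau]}=\bu^n+r\sum_{\tau'<\tau}a_{\tau\tau'}\bR^{[\tau']}\quad(\tau=1,2,3),\qquad\bu^{n+1}=\bu^n+r\sum_{\tau=1}^3b_\tau\bR^{[\tau]}.
\end{equation}
Here $a_{21}=1$, $a_{31}=a_{32}=\frac14$, the other $a_{\tau\tau'}$ vanish, and $(b_1,b_2,b_3)=(\frac16,\frac16,\frac23)$. The superscript $[\tau]$ marks quantities computed from $\bu^{[\tau]}$, and the ghost values are recomputed from the feedback at every stage.

For a linear $2\times2$ system with $\lambda_2<0<\lambda_1$, the central-upwind flux of \cite{KNP} with the one-sided speeds $\lambda_1$ and $\lambda_2$ reduces to $F\mf_j$. Away from the boundary, our scheme is then that of \cite[Example 7]{CHK}.

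\paragraph{The maximum norm.}
Both $\sigma_j^{(i)}$ and $\sigma_{j+1}^{(i)}$ lie between $0$ and $d_j^{(i)}$. Hence the Euler step $\Phi(\bu)=\bu+r\bR$ has the incremental form \eqref{upwind} (compare \cite{Harten}), with
$$
\tfrac12r|\Lambda_i(\bu_j)|\le D_j^{(i)}\le\tfrac32r|\Lambda_i(\bu_j)|.
$$
If $r\lambda_+\le\frac23$, the proof of Proposition \ref{max} shows that $\Phi$ does not increase $\cN$. Since
$$
\bu^{[2]}=\Phi(\bu^n),\qquad\bu^{[3]}=\tfrac34\bu^n+\tfrac14\Phi(\bu^{[2]}),\qquad\bu^{n+1}=\tfrac13\bu^n+\tfrac23\Phi(\bu^{[3]}),
$$
data of small amplitude $\delta_0$ produce stage and ghost values bounded by $\delta=C\delta_0\le1$ for all times.

\paragraph{The spatial dissipation.}
Until \eqref{open}, we assume that we are in case (A), or in case (B) with $p=1$. We make no use of the feedback relation, so the $\bg^{[\tau]}$ may be arbitrary small vectors and the $P_i$ arbitrary positive numbers. In Appendix \ref{appa} we prove that
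\begin{equation}\label{T}
\cT:=\sum_{j=0}^{M+1}\big(|\bd_{j-1}|+|\bd_j|\big)|\bc_j|\le56\,\cD .
\end{equation}
The definition \eqref{slopes} gives $|\bm\sigma_j-\bd_j|\le2|\bc_j|$ and $|\bm\sigma_j-\bd_{j-1}|\le2|\bc_j|$. Therefore
\begin{equation}\label{ec}
|\be_j|\le2\big(|\bc_j|+|\bc_{j+1}|\big),
\end{equation}
and $\sum_j|\bd_j||\be_j|\le2\cT$. Also, $\sum_j|\bc_j|^2\le\cT$. Summation by parts yields
$$
\begin{aligned}
\sum_{j=0}^M|\bd_j|^3&=-\sum_{j=0}^{M+1}\bu_j\cdot\big(|\bd_j|\bd_j-|\bd_{j-1}|\bd_{j-1}\big)\le\delta\cT,\\
\sum_{j=0}^M|\bd_j|^2&=-\sum_{j=0}^{M+1}\bu_j\cdot\bc_j\le\Big(\cT\sum_{j=0}^{M+1}|\bu_j|^2\Big)^{1/2}.
\end{aligned}
$$
Thus \eqref{struct} holds with $C_0=112$, and Proposition \ref{space} applies at every stage.

\paragraph{The time discretization.}
The dissipation $\cD$ no longer controls $\sum_j|\bd_j|^2$, so we need a cancellation between the stages. Let
$$
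\varrho_j=\sum_{\tau=1}^3\big(|\bd_{j-1}^{[\tau]}|+|\bd_j^{[\tau]}|\big),\qquad
\Gamma_j=\sum_{\tau=1}^3\ \sum_{|\ell-j|\le2}\big(|\bc_\ell^{[\tau]}|+|\bd_\ell^{[\tau]}|^2\big).
$$
For $1\le j\le M$, we have $|\bR_j^{[\tau]}|+|\bu_j^{[\tau]}-\bu_j^n|\le C\varrho_j$ and $\varrho_j^2\le C\Gamma_j$. By \eqref{R} and \eqref{ec}, at every stage
\begin{equation}\label{Rd}
\bR_j=-F(\bu_j)\bd_j+O\big(|\bc_{j-1}|+|\bc_j|+|\bc_{j+1}|\big).
\end{equation}
Hence $|\bR_{j+1}^{[\tau]}-\bR_j^{[\tau]}|\le C\Gamma_j$ for $1\le j\le M-1$, and \eqref{RK} gives
\begin{equation}\label{dd}
\big|\bd_j^{[\tau]}-\bd_j^{[\tau']}\big|\le C\Gamma_j
\end{equation}
for these $j$. This also holds for $j=M$, because $\bd_M=-\bc_{M+1}$ at every stage. From \eqref{Rd} and \eqref{dd},
\begin{equation}\label{RR}
\big|\bR_j^{[\tau]}-\bR_j^{[1]}\big|\le C\Gamma_j+C\varrho_j^2\le C\Gamma_j,\qquad1\le j\le M.
\end{equation}
Furthermore, \eqref{dd} and the definition of $\bc_\ell$ imply that $\varrho_j\le C(|\bd_\ell^{[\tau]}|+\Gamma_j)$ for every $\tau$ and every $\ell$ with $|\ell-j|\le2$. We apply this bound to each term of $\Gamma_j$, and then use \eqref{T} and \eqref{struct}:
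\begin{equation}\label{rhoGamma}
\sum_{j=1}^M\varrho_j\Gamma_j\le C\sum_{\tau,\ell}\Big(|\bd_\ell^{[\tau]}||\bc_\ell^{[\tau]}|+|\bd_\ell^{[\tau]}|^3+|\bc_\ell^{[\tau]}|^2+|\bd_\ell^{[\tau]}|^4\Big)\le C\sum_\tau\cD^{[\tau]}.
\end{equation}

Expanding $H(x_j,\bu_j^{n+1})$ and $\nabla H(x_j,\bu_j^{[\tau]})$ about $\bu_j^n$, we find
$$
\begin{aligned}
H(x_j,\bu_j^{n+1})-H(x_j,\bu_j^n)={}&r\sum_\tau b_\tau\nabla H\big(x_j,\bu_j^{[\tau]}\big)\cdot\bR_j^{[\tau]}\\
&+r^2\sum_{\tau,\tau'}\big(\tfrac12b_\tau b_{\tau'}-b_\tau a_{\tau\tau'}\big)\,\bR_j^{[\tau]}\cdot\nabla^2H(x_j,\bu_j^n)\bR_j^{[\tau']}+O(r^3\varrho_j^3).
\end{aligned}
$$
The coefficients in the double sum add up to $\frac12-\frac16-\frac13=0$. By \eqref{RR}, the second line is therefore $O(r^2\varrho_j\Gamma_j)$. We divide by $r$, sum over $j$, and use \eqref{spaceest} and \eqref{rhoGamma} to obtain
$$
\frac{\cE(\bu^{n+1})-\cE(\bu^n)}{\dt}\le\sum_\tau b_\tau\Big[-\bar\nu\cE(\bu^{[\tau]})+\cB^{[\tau]}-(c-Cr)\cD^{[\tau]}+C\epsilon\cZ^{[\tau]}\Big].
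$$
Here we used that all $b_\tau$ are positive. By \eqref{small} and the Cauchy--Schwarz inequality,
$$
\big|\cE(\bu^{[\tau]})-\cE(\bu^n)\big|\le C\dx\sum_{j=1}^M\big(|\bu_j^n|+|\bu_j^{[\tau]}|\big)\varrho_j\le C\dx^{1/4}\sum_{\tau'}\cZ^{[\tau']}.
$$
We may thus replace $-\bar\nu\cE(\bu^{[\tau]})$ by $-\nu\cE(\bu^n)-(\bar\nu-\nu)\cE(\bu^{[\tau]})$, at the cost of a larger $C$. For small $r$ and $\epsilon$, the errors $C\epsilon(\|\bu^{[\tau]}\|^2+\cD^{[\tau]})$ are absorbed, and we arrive at
\begin{equation}\label{open}
\frac{\cE(\bu^{n+1})-\cE(\bu^n)}{\dt}\le-\nu\cE(\bu^n)+\sum_\tau b_\tau\Big[\cB^{[\tau]}+C\epsilon\big(|\bg^{[\tau]}|^2+|\by^{[\tau]}|^2\big)\Big].
\end{equation}

In case (B) with $p>1$, take $\eta_i=(u^{(i)})^2$. Once the incoming values are regarded as given, each component solves its own scalar scheme. We apply \eqref{open} to each of them, with the weight $w_i$, and add the results. This gives \eqref{open} for the system. In both cases, \eqref{B} shows that the last sum in \eqref{open} is nonpositive for small $\epsilon$. Averaging over $k$, we have proved the following theorem.

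\begin{thm}\label{second}
Assume \eqref{G} and either {\rm(A)} or {\rm(B)}, and let $0<\nu<\nu_*$. There are $\delta_0,h_0,r_0,C>0$, depending only on $F$, $\cU$, $\cK$, and $\nu$, with the following property. If $\dx\le h_0$, $\dt\le r_0\dx$, and $\max_{j,k}|\bu^0_{j,k}|\le\delta_0$, then the solution of \eqref{slopes}--\eqref{RK} with the boundary closure \eqref{ghost} satisfies \eqref{decayL} and \eqref{decay} for all $n\ge0$.
\end{thm}

\subsection{Extension of Theorem \ref{main} to Nondiagonal Systems with Lipschitz Data}\label{sec42}
We now drop richness and diagonality. By Example 4 below, a further assumption on the data is then needed. Let $L(\bu)$ be the matrix whose rows $L_i(\bu)$ are left eigenvectors of $F(\bu)$, chosen smoothly near $\bm0$ with $L(\bm0)=I$. We use \eqref{ghost} and the upwind scheme of Courant, Isaacson, and Rees \cite{CIR}:
\begin{equation}\label{CIR}
L_i(\bu_j^n)\big(\bu_j^{n+1}-\bu_j^n\big)=-D_j^{(i),n}L_i(\bu_j^n)\big(\bu_j^n-\bu^n_{j-s_i}\big),\qquad D_j^{(i),n}=r|\Lambda_i(\bu_j^n)|.
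\end{equation}
For diagonal $F$ and $m=p$, this is the scheme of \cite[Theorem 3.4]{CHK}. We assume that
\begin{equation}\label{liphyp}
r|\Lambda_i|\le1\ \text{ on }\cU,\qquad|\bu_j^0|\le\delta\quad(1\le j\le M),\qquad|\bd_j^0|\le\delta\dx\quad(0\le j\le M).
\end{equation}
For $j=0$ and $j=M$, the last inequality is a compatibility condition on the initial data. Nothing is assumed about later time levels.

For $j=0,\dots,M+1$, define
$$
\dot\bu_j^n=\frac{\bu_j^{n+1}-\bu_j^n}{\dt},\qquad\bm\omega_j^n=L(\bu_j^n)\bu_j^n,\qquad\bm\zeta_j^n=L(\bu_j^n)\dot\bu_j^n .
$$
The scheme says that
\begin{equation}\label{zeta}
\zeta_j^{(i),n}=-|\Lambda_i(\bu_j^n)|\,L_i(\bu_j^n)\frac{\bu_j^n-\bu_{j-s_i}^n}{\dx},\qquad1\le j\le M.
\end{equation}
Hence $\cN(\bm\omega^0),\cN(\bm\zeta^0)\le C_1\delta$ for some constant $C_1$.

\paragraph{The Lipschitz bound.}
Fix a closed ball about $\bm0$, contained in $\cU$, on which $L$ is smooth and $\|L-I\|\le\frac12$. We show by induction that, for small $\delta$, the values of $\bu^n$ lie in this ball and $\cN(\bm\omega^n),\cN(\bm\zeta^n)\le C_1\delta$.

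Assume this at level $n$. By \eqref{G}, for $j=0,\dots,M+1$,
$$
|\bu_j^n|\le C\cN(\bm\omega^n)\le C\delta,\qquad|\dot\bu_j^n|\le C\cN(\bm\zeta^n)\le C\delta.
$$
In particular, the values of $\bu^{n+1}$ lie in the ball. Every component $d_j^{(i),n}$, $0\le j\le M$, either vanishes by \eqref{ghost} or is, up to sign, the $i$th component of one of the differences in \eqref{zeta}. Since $L=I+O(\delta)$, we get $\max_j|\bd_j^n|\le C\delta\dx+C\delta\max_j|\bd_j^n|$. Therefore
\begin{equation}\label{lipbound}
|\bd_j^n|\le C\delta\dx,\qquad|\bd_j^{n+1}|\le|\bd_j^n|+C\delta\dt\le C\delta\dx.
\end{equation}
Let $W_j=|\bu_{j-1}^n|+|\bu_j^n|+|\bu_{j+1}^n|$ and $D=D_j^{(i),n}$. Then, for $1\le j\le M$,
\begin{align}
\omega_j^{(i),n+1}&=(1-D)\,\omega_j^{(i),n}+D\,\omega_{j-s_i}^{(i),n}+O(\delta\dt\,W_j),\label{omegaeq}\\
\zeta_j^{(i),n+1}&=(1-D)\,\zeta_j^{(i),n}+D\,\zeta_{j-s_i}^{(i),n}+O\big(\delta\dt\,\cN(\bm\zeta^n)\big).\label{zetaeq}
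\end{align}
Indeed, if all coefficients $L_i$ and $\Lambda_i$ are frozen at $\bu_j^n$, then these relations hold without remainders, by \eqref{CIR} and by \eqref{zeta} at the levels $n$ and $n+1$. Moving a coefficient to $\bu_j^{n+1}$ changes it by $O(\dt\,\cN(\bm\zeta^n))$. This change multiplies $\bu_j^{n+1}=O(W_j)$ in \eqref{omegaeq}, and a difference quotient of size $O(\delta)$ in \eqref{zetaeq}. Moving $L_i$ to $\bu^n_{j-s_i}$ changes it by $O(\delta\dx)$, and this change multiplies $D\bu^n_{j-s_i}$ or $D\dot\bu^n_{j-s_i}$, where $D=O(r)$.

By \eqref{G}, the incoming ghost components of $\bu^n$ and of $\dot\bu^n$ are bounded by $\cK$ applied to the moduli of their outgoing components. Since $L=I+O(\delta)$, the bound \eqref{inflow} holds for $\bm\omega^n$ and $\bm\zeta^n$, with $\sqrt\beta+C\delta\le1$ in place of $\sqrt\beta$. The proof of Proposition \ref{max}, applied to \eqref{omegaeq} and \eqref{zetaeq}, now shows that in one step $\cN(\bm\omega)$ and $\cN(\bm\zeta)$ are multiplied by at most $1-c\dt+C\delta\dt\le1$. This closes the induction.

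\paragraph{The $L^2$-estimate.}
Let $\mathcal V^n=\dx\sum_{i=1}^p\sum_{j=1}^Mw_i(x_j)(\omega_j^{(i),n})^2$, which is equivalent to $\|\bu^n\|^2$, and let $\alpha_j^{(i)}=|\Lambda_i(\bu_j^n)|w_i(x_j)$. Squaring \eqref{omegaeq} and using convexity, we obtain
$$
\frac{\mathcal V^{n+1}-\mathcal V^n}{\dt}\le\sum_{i=1}^p\sum_{j=1}^M\alpha_j^{(i)}\Big[\big(\omega_{j-s_i}^{(i),n}\big)^2-\big(\omega_j^{(i),n}\big)^2\Big]+C\delta\big(\|\bu^n\|^2+|\by|^2\big).
$$
For $i\le m$, omitting the superscripts, the inner sum equals
$$
\alpha_1\omega_0^2-\alpha_M\omega_M^2+\sum_{j=1}^{M-1}(\alpha_{j+1}-\alpha_j)\omega_j^2 .
$$
Let $\epsilon=\delta+\dx^{1/4}$ as before. By \eqref{lipbound},
$$
\alpha_{j+1}-\alpha_j=-\bar\nu\dx\,w_i(x_j)+O(\epsilon\dx),\qquad\alpha_1=P_i+O(\epsilon),\qquad\alpha_M=P_ie^{-\bar\nu/|\lambda_i|}+O(\epsilon).
$$
Also, $\omega_0=g^{(i)}+O(\delta|\by|)$ and $\omega_M=y^{(i)}+O(|\bu_M|^2)$, where
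$$
|\bu_M|^2\le|\bu_M|\big(|\bu_{M+1}|+C\delta\dx\big)\le C\delta\big(|\by|+\|\bu^n\|\big).
$$
The case $i>m$ is the same with $j$ replaced by $M+1-j$. Altogether, by \eqref{B},
$$
\frac{\mathcal V^{n+1}-\mathcal V^n}{\dt}\le-\bar\nu\mathcal V^n+\cB+C\epsilon\big(\|\bu^n\|^2+|\by|^2\big)\le-\nu\mathcal V^n
$$
for small $\epsilon$. Averaging over $k$ gives the following result.

\begin{thm}\label{lip}
Let $F$ be as in \S\ref{sec2}, not necessarily diagonal. Assume \eqref{G}, and let $0<\nu<\nu_*$. There are $\delta_0,h_0,C>0$, depending only on $F$, $\cU$, $\cK$, and $\nu$, with the following property. If $\dx\le h_0$ and \eqref{liphyp} holds for every $k$ with some $\delta\le\delta_0$, then the solution of \eqref{ghost}, \eqref{CIR} satisfies \eqref{decay} and $|\bu^n_{j+1,k}-\bu^n_{j,k}|\le C\delta\dx$ for all $n\ge0$, $j=0,\dots,M$, and $k=1,\dots,K$.
\end{thm}

\section{Examples}\label{sec5}
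The examples concern the upwind scheme. In Examples 1, 3, and 4, the data are deterministic and $\tilde\bu_j^{i,n}=\bu_j^n$.

\subsection{Sharpness of the Decay Rate and of the Feedback Condition}
\paragraph{Example 1.} Let $F=\diag(\lambda_i)$ be constant, $G(\by)=\cK\by$ with $\cK\ge0$, and $r|\lambda_i|\le1$. The scheme is then linear and order preserving.

Suppose that $\spr\cK\ge1$. There is a vector $\hat{\bm v}\ge\bm0$, $\hat{\bm v}\ne\bm0$, with $\cK\hat{\bm v}\ge\hat{\bm v}$. The data $\bu_j^0=\hat{\bm v}$ give $\bu_j^n\ge\hat{\bm v}$ for all $n$, so there is no decay.

Suppose next that $\spr\cK<1$ and $\nu_*<\infty$. Then $\cK E_{\nu_*}\hat{\bm v}=\hat{\bm v}$ for some $\hat{\bm v}\ge\bm0$, $\hat{\bm v}\ne\bm0$. For small $\dx$, put
$$
\underline u_j^{(i),n}=\hat v_i\Big(1-\frac{\nu_*\dt}2\Big)^n\Big(1-\frac{\nu_*\dx}{2|\lambda_i|}\Big)^{-J_i(j)},\qquad0\le J_i(j)\le M.
$$
This function satisfies \eqref{upwind}. Since $\big(1-\nu_*\dx/(2|\lambda_i|)\big)^{-M}\ge e^{\nu_*/(2|\lambda_i|)}$, its incoming and outgoing values satisfy $\underline{\bg}\le\cK\underline{\by}$. It is therefore a subsolution, and the solution with the same initial data obeys
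$$
\|\bu^n\|^2\ge\Big(1-\frac{\nu_*\dt}2\Big)^{2n}\|\bu^0\|^2.
$$
Thus, for every $\nu>\nu_*$, the estimate \eqref{decay} fails on all sufficiently fine meshes. For the class of feedbacks with Lipschitz matrix $\cK$, neither $\spr\cK<1$ nor $\nu_*$ can be improved.

\paragraph{Example 2.} Let $p=2$, $m=1$, and $G(\by)=(\kappa_2y^{(2)},\kappa_1y^{(1)})^\top$, as in \cite[\S4.3]{CHK}. Then \eqref{G} only requires $|\kappa_1\kappa_2|<1$, and
$$
\nu_*=\frac{\ln\big((\kappa_1\kappa_2)^{-2}\big)}{|\lambda_1|^{-1}+|\lambda_2|^{-1}}.
$$
In the Saint-Venant test of \cite[Example 5]{CHK}, $\kappa_1=\kappa_2=0.6$. We take the gravitational constant to be $10$, which reproduces the theoretical rates listed there. Then $\lambda_{1,2}=\frac52\pm\sqrt{40}$ and $\nu_*\approx5.452$. On the finest mesh, the rate guaranteed in \cite{CHK} is $1.775$, while the rate measured there over $[0,6]$ is $5.460$.

\subsection{Sharpness of the Assumptions on the CFL Number and on the System}
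In the next two examples, $G\equiv\bm0$.

\paragraph{Example 3.} Theorem \ref{main} is false for $\vartheta=1$. Take $p=1$, $\Lambda(u)=1-u^2$, and $r=1$, so that
$$
u_j^{n+1}=u_{j-1}^n+(u_j^n)^2\big(u_j^n-u_{j-1}^n\big).
$$
Fix $\delta\in(0,1)$. Let $u_1^0=\delta$ and $u_j^0=0$ for $j\ge2$, and extend the solution by zero to $j\le0$. As long as $n+2\le M$, the numbers $a_\ell^n=u^n_{n+1-\ell}$ satisfy the mesh-independent recursion
$$
a_\ell^{n+1}=a_\ell^n+\big(a^n_{\ell-1}\big)^2\big(a^n_{\ell-1}-a_\ell^n\big)\quad(\ell\ge0),\qquad a_{-1}^n=0.
$$
Here $a_0^n=\delta$ for all $n$. If $a_{\ell-1}^n\to\delta$ as $n\to\infty$, then $a_\ell^{n+1}-\delta=(1-\delta^2+o(1))(a_\ell^n-\delta)+o(1)$, so $a_\ell^n\to\delta$ as well. By induction, $\delta^{-2}\sum_\ell(a_\ell^n)^2\to\infty$. This quantity equals $\|u^n\|^2/\|u^0\|^2$ on every mesh with $M\ge n+2$. Hence \eqref{decay} cannot hold with a mesh-independent constant, however small $\delta$ is.

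\paragraph{Example 4.} Theorem \ref{main} is false for general diagonal systems. The mechanism is a three-wave resonance, in the spirit of \cite{JMR}. Let
$$
\Lambda_1=3,\qquad\Lambda_2=2+u^{(1)}u^{(3)},\qquad\Lambda_3=1.
$$
For $i=2$, the two sides of \eqref{rich} are $1$ and $-1$ at the origin. Fix $r<\frac13$ and $0<\alpha\le\delta\le\frac12$, and let $N$ be large. On the whole line, take
$$
u^{(1)}=\alpha\sin\big(N(x-3t)\big),\qquad u^{(3)}=\alpha\cos\big(N(x-t)\big),\qquad Y(t,x)=2N(x-2t)-\frac{\alpha^2}2\cos(2Nt).
$$
Then $u^{(1)}u^{(3)}=\frac{\alpha^2}2\big[\sin(2N(x-2t))-\sin(2Nt)\big]$. Along the characteristics of the second family,
$$
\frac{{\rm d}Y}{{\rm d}t}=N\alpha^2\sin\Big(Y+\frac{\alpha^2}2\cos(2Nt)\Big).
$$
We regard $Y$ modulo $2\pi$, with values in $[-\pi,\pi]$. Where $\alpha^2\le|Y|\le\frac\pi2$, the quantity $|Y|$ grows at a rate of at least $N\alpha^2\sin(\alpha^2/2)$. Therefore a characteristic with $|Y|\le\frac\pi2$ at a time
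$$
t\ge T_N:=\frac{\pi}{2N\alpha^2\sin(\alpha^2/2)}
$$
starts in the set $|Y|\le\alpha^2$.

Let $\chi$ be smooth and $2\pi$-periodic, with $0\le\chi\le1$, $\chi(Y)=1$ for $|Y|\le\alpha^2$, and $\chi(Y)=0$ for $2\alpha^2\le|Y|\le\pi$. Set $u^{(2)}(0,x)=\delta\chi(Y(0,x))$. The resulting solution is smooth, periodic in $x$, and of amplitude at most $2\delta$. Fix $N\ge4\pi$ so large that $T_N\le r/4$. The period $\pi/N$ of $Y$ is at most $\frac14$, and for $t\ge T_N$ we have $u^{(2)}=\delta$ on half of each period. Consequently,
$$
\int_0^1|\bu(0,x)|^2\,{\rm d}x\le2\alpha^2,\qquad\int_{1/2}^1|\bu(T_N,x)|^2\,{\rm d}x\ge\frac{\delta^2}8 .
$$

Apply the scheme to these data, and let $\dx\to0$ with $n=\lceil T_N/\dt\rceil$. The nodes $x_j\ge\frac12$ are not influenced by the boundary up to the level $n$, because $n\dx\le\frac14+\dx$. In their numerical domain of dependence, the errors in $u^{(1)}$ and $u^{(3)}$ satisfy \eqref{upwind} up to $O(\dx\dt)$, so they are $O(\dx)$. Here the constants depend on the fixed smooth solution. The discrete speed $\Lambda_2$ is then accurate to $O(\dx)$, and the same argument applies to $u^{(2)}$. We conclude that
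$$
\liminf_{\dx\to0}\frac{\|\bu^n\|^2}{\|\bu^0\|^2}\ge\frac{\delta^2}{16\alpha^2}.
$$
Since $\alpha$ may be arbitrarily small, \eqref{decay} cannot hold with a mesh-independent constant for any amplitude threshold.

\section{Conclusion}\label{sec6}
For rich systems with a feedback satisfying \eqref{G}, and for CFL numbers below one, small amplitude of the data suffices for mesh-uniform mean-square decay of the upwind solution for all times. On fine meshes, every rate below $\nu_*$ is attained. The same holds for the second-order scheme of \S\ref{sec41} with a small CFL number. For systems that are not rich, and at CFL number one, small amplitude is in general not sufficient, but smallness in the discrete Lipschitz norm is.

Several questions remain. We have not computed the threshold $r_0$ in Theorem \ref{second}, and that theorem does not cover the unmodified minmod limiter when the speeds are coupled. For coupled systems, the schemes studied here are nonconservative, as is the upwind scheme of \cite{BH,CHK}, and we do not claim that they converge to entropy solutions once shocks form. An extension to conservative schemes for such systems would require a substitute for Proposition \ref{max}.

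\appendix
\section{Dissipation of the Minmod Slopes}\label{appa}
We prove \eqref{T} in case (A), and in case (B) with $p=1$. For real $a,b$, put $t(a,b)=a\,(a-\minmod(a,b))\ge0$. We claim that
\begin{equation}\label{ab}
(|a|+|b|)\,|a-b|\le6\,t(a,b)+2(b^2-a^2).
\end{equation}
If $ab\le0$, then $t=a^2$, and the left-hand side is at most $2a^2+2b^2$. If $ab>0$ and $|a|\le|b|$, then $t=0$, and the left-hand side equals $b^2-a^2$. If $ab>0$ and $|a|>|b|$, then the left-hand side equals $a^2-b^2$, which is at most $2|a|(|a|-|b|)=2t$. In each case \eqref{ab} follows.

For $j=0,\dots,M+1$, let $(a_j^{(i)},b_j^{(i)})=(d_j^{(i)},d_{j-1}^{(i)})$ if $i\le m$, and $(a_j^{(i)},b_j^{(i)})=(d_{j-1}^{(i)},d_j^{(i)})$ if $i>m$. Since $\bd_{-1}=\bd_{M+1}=\bm0$,
$$
\cD=\sum_{j=0}^{M+1}\sum_{i=1}^pa_j^{(i)}\big(a_j^{(i)}-\sigma_j^{(i)}\big).
$$
By \eqref{slopes}, each summand is at least $t(a_j^{(i)},b_j^{(i)})$, and also at least $\theta_j(a_j^{(i)})^2$. We sum \eqref{ab} over $i$ and $j$. The terms $b^2-a^2$ telescope to zero, so
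\begin{equation}\label{comp}
\sum_{j=0}^{M+1}\sum_{i=1}^p\big(|d_{j-1}^{(i)}|+|d_j^{(i)}|\big)|c_j^{(i)}|\le6\cD,\qquad\text{and hence}\qquad\sum_{j=0}^{M+1}|\bc_j|^2\le6\cD .
\end{equation}
For $p=1$, the first inequality gives \eqref{T}. In case (A), both $|\bd_{j-1}|$ and $|\bd_j|$ are at most $|\bm a_j|+|\bc_j|$. Therefore
$$
\big(|\bd_{j-1}|+|\bd_j|\big)|\bc_j|=\theta_j\big(|\bd_{j-1}|+|\bd_j|\big)^2\le8\theta_j|\bm a_j|^2+8|\bc_j|^2 .
$$
Summing over $j$ and using \eqref{comp}, we obtain $\cT\le8\cD+48\cD=56\cD$.

\end{document}
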